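\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\pr}[1]{P\!\left( #1 \right)}
\newcommand{\lpr}[1]{\underline{P}\!\left( #1 \right)}
\newcommand{\upr}[1]{\overline{P}\!\left( #1 \right)}
\newcommand{\ex}[1]{E_P\!\left[ #1 \right]}
\newcommand{\lex}[1]{\underline{E}\!\left[ #1 \right]}
\newcommand{\uex}[1]{\overline{E}\!\left[ #1 \right]}

\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}

\title{Laws of Large Numbers under Weak Irrelevance: \\
       A Short Proof without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Cozman's weak and strong laws of large
numbers for unbounded variables under weak irrelevance. The proof rests on
two pointwise inequalities for the distance from a partial sum to an
interval. It needs no martingale, maximal inequality or subsequence, and
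it conditions only on events. The constant in the weak law is improved and
one hypothesis is dropped. A variant shows that the finitary laws hold
without countable additivity or disintegrability.
\end{abstract}

\section{Introduction}
\label{section:Introduction}

This paper is concerned with averages of possibly unbounded variables
$X_1, X_2, \dots$ that are described by a set of probability measures.
The basic assumption is {\em weak irrelevance}: for $i \geq 2$ and for
events $A$ determined by $X_{1:i-1} \doteq (X_1,\dots,X_{i-1})$,
\begin{equation}
\label{equation:Weak}
\lex{X_i|A} = \lex{X_i}
\qquad \mbox{and} \qquad
\uex{X_i|A} = \uex{X_i},
\end{equation}
where $\underline{E}$ and $\overline{E}$ are lower and upper expectations
(Section~\ref{section:Basics}). Write
\[
S_n \doteq \sum_{i=1}^n X_i, \qquad
\underline{\mu}_n \doteq \frac{1}{n} \sum_{i=1}^n \lex{X_i}, \qquad
\overline{\mu}_n \doteq \frac{1}{n} \sum_{i=1}^n \uex{X_i}.
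\]

Cozman \cite[Thm.~4]{Cozman} extended to unbounded variables the laws of
large numbers of De Cooman and Miranda \cite{Cooman}. Besides weak
irrelevance, he assumes countable additivity, variances at most
$\sigma^2$, and finite lower and upper expectations with
$\uex{X_i}-\lex{X_i} \leq \delta$. He obtains the weak law
\[
\lpr{ \underline{\mu}_n - \epsilon < \frac{S_n}{n} <
      \overline{\mu}_n + \epsilon }
\geq 1 - \frac{\sigma^2+\delta^2}{\epsilon^2 n},
\]
together with a finitary strong law and an almost sure one. His proof
subtracts from each $X_i$ its conditional expectation given $X_{1:i-1}$,
estimates the second moments of the resulting martingale, and applies the
Kolmogorov-H\'ajek-R\'enyi inequality.

The closest later work deals with sublinear expectations. For variables
that are independent and identically distributed in Peng's sense, Fang,
Peng, Shao and Song \cite[Thm.~2.1]{Fang} bound the mean squared distance
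from $S_n/n$ to $[\underline{\mu}_n,\overline{\mu}_n]$ by
$2(\sigma^2+\delta^2)/n$. Hu, Li and Li \cite[Rem.~3.1]{Hu} reduce this to
$\sigma^2/n$ with a short martingale argument. Their argument also works
under weak irrelevance, so the removal of $\delta$ should be credited to
them. Strong laws under stronger forms of independence, but weaker moment
conditions, are proved for instance in \cite{Guo,Kozlov,Song,Zhang}.

The present paper works directly with the distance $D_n$ from $S_n$ to
$[n\underline{\mu}_n, n\overline{\mu}_n]$. Expanding one square shows that
$D_n^2$ has expectation at most $n\sigma^2$, which is the weak law. A
telescoping sum then shows that $D_n^2 \leq n^{5/3} W$ for all $n$, with a
single integrable variable $W$, and this gives both strong laws. The first
step adapts the projection argument in Blackwell's approachability theorem
\cite{Blackwell}. The second is a discrete form of the familiar bound
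$f(t)^2 \leq 2\int_0^t |ff'|$ for $f(0)=0$, of the kind used by Gallagher
\cite{Gallagher}; recursions for squared averages are also used to obtain
classical strong laws by Szab{\l}owski \cite{Szablowski}.

Sections \ref{section:Basics} and \ref{section:Laws} contain the whole
proof. The Appendix, which the proof does not use, addresses Cozman's
question of whether disintegrability can be avoided.

\section{Expectations, weak irrelevance, and zero probabilities}
\label{section:Basics}

Let $K$ be a nonempty set of countably additive probability measures on a
common measurable space. Events and functions are taken to be measurable,
and an event is identified with its indicator. Lower and upper
expectations and probabilities are infima and suprema over $P \in K$, and
conditioning on an event is done measure by measure. Our standing
{\em moment conditions} are that
\[
l_i \doteq \lex{X_i} \qquad \mbox{and} \qquad u_i \doteq \uex{X_i}
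\]
are finite, and that each $X_i$ has variance at most $\sigma^2 < \infty$
under each $P \in K$.

There are two versions of weak irrelevance in \cite{Cozman}: Expression
(\ref{equation:Weak}) is imposed either for all nonempty $A$, or only when
$\upr{A}>0$. Both imply that, for every $P \in K$ and every
square-integrable function $G \geq 0$ of $X_{1:i-1}$,
\begin{equation}
\label{equation:Test}
l_i \ex{G} \; \leq \; \ex{G X_i} \; \leq \; u_i \ex{G}.
\end{equation}
For $i=1$, $G$ is a constant and this is clear. For $i \geq 2$, first let
$G$ be an event $A$. If $\pr{A}=0$, all three terms vanish; otherwise
$\ex{AX_i}/\pr{A}$ lies between $\lex{X_i|A}=l_i$ and $\uex{X_i|A}=u_i$.
Linearity extends the inequalities to simple $G \geq 0$, and dominated
convergence extends them to general $G$. Weak irrelevance is used only
through Expression (\ref{equation:Test}).

\section{Laws of large numbers without martingales}
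\label{section:Laws}

Assume weak irrelevance and the moment conditions. Put
$L_n \doteq \sum_{i=1}^n l_i$ and $U_n \doteq \sum_{i=1}^n u_i$, and let
\[
D_n \doteq \max(S_n - U_n, \; L_n - S_n, \; 0)
\]
be the distance from $S_n$ to $[L_n,U_n]$. Empty sums are zero, so $D_0=0$.

Fix $P \in K$. Subtracting the number $\ex{X_i}$ from each of $X_i$, $l_i$
and $u_i$ preserves both $D_n$ and Expression (\ref{equation:Test}). When
estimating $D_n$ we may therefore suppose that
\begin{equation}
\label{equation:Centered}
l_i \leq 0 \leq u_i \qquad \mbox{and} \qquad \ex{X_i^2} \leq \sigma^2.
\end{equation}
In particular the intervals $[L_n,U_n]$ increase with $n$.

We compare the old sum with the new interval. Define
\[
G_n \doteq \max(S_{n-1}-U_n, 0), \qquad H_n \doteq \max(L_n-S_{n-1}, 0).
\]
At most one of these is nonzero, and $S_{n-1}-G_n+H_n$ lies in
$[L_n,U_n]$. Hence
\[
D_n^2 \; \leq \; (G_n-H_n+X_n)^2
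      \; = \; G_n^2 + H_n^2 + 2G_nX_n - 2H_nX_n + X_n^2.
\]
Moreover $D_{n-1} = G_n+u_n$ if $G_n>0$, and $D_{n-1} = H_n-l_n$ if
$H_n>0$. In both cases, and trivially if $G_n=H_n=0$,
\[
D_{n-1}^2 \; \geq \; G_n^2 + H_n^2 + 2G_nu_n - 2H_nl_n.
\]
Subtracting,
\begin{equation}
\label{equation:Step}
D_n^2 - D_{n-1}^2 \; \leq \; X_n^2 + 2G_n(X_n-u_n) + 2H_n(l_n-X_n).
\end{equation}
Now $G_n$ and $H_n$ are nonnegative square-integrable functions of
$X_{1:n-1}$, so the last two terms have nonpositive expectation by
Expression (\ref{equation:Test}). Summing, we get
\begin{equation}
\label{equation:MeanSquare}
\ex{D_n^2} \leq n \sigma^2.
\end{equation}

This bound yields the following result. It is Theorem 4 of \cite{Cozman},
with $\sigma^2$ in place of $\sigma^2+\delta^2$ and with no bound on
$u_i-l_i$.

\begin{Theorem}
\label{theorem:Main}
Under countable additivity, let $X_1,X_2,\dots$ satisfy weak irrelevance
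and the moment conditions, and let $\epsilon>0$. Then for every $n \geq 1$,
\begin{equation}
\label{equation:WeakLaw}
\lpr{ \underline{\mu}_n - \epsilon < \frac{S_n}{n} <
      \overline{\mu}_n + \epsilon }
\geq 1 - \frac{\sigma^2}{\epsilon^2 n},
\end{equation}
so this lower probability tends to one as $n \rightarrow \infty$. There is
a positive integer $N$ such that, for every $N'>0$,
\begin{equation}
\label{equation:Finitary}
\lpr{ \forall n \in [N,N+N'] : \;
      \underline{\mu}_n - \epsilon < \frac{S_n}{n} <
      \overline{\mu}_n + \epsilon } > 1 - 2\epsilon.
\end{equation}
Finally,
\begin{equation}
\label{equation:AlmostSure}
\begin{split}
\lpr{ \limsup_{n \rightarrow \infty}
   \left( \frac{S_n}{n} - \overline{\mu}_n \right) \leq 0 } & = 1, \\
\lpr{ \liminf_{n \rightarrow \infty}
   \left( \frac{S_n}{n} - \underline{\mu}_n \right) \geq 0 } & = 1.
\end{split}
\end{equation}
\end{Theorem}
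{\em Proof.}
Fix $P \in K$ and center as in Expression (\ref{equation:Centered}). The
event in Expression (\ref{equation:WeakLaw}) is $\{D_n < n\epsilon\}$. By
Markov's inequality and Expression (\ref{equation:MeanSquare}), its
complement has probability at most $\sigma^2/(\epsilon^2 n)$. As $P$ is
arbitrary, the weak law follows.

Because the intervals increase, $D_i \leq D_{i-1} + |X_i|$, and so
\begin{equation}
\label{equation:Telescope}
D_i^2 - D_{i-1}^2 \; \leq \; 2D_i(D_i-D_{i-1}) \; \leq \; 2D_i|X_i|.
\end{equation}
Summing over $i \leq n$ gives, for all $n$ at once,
\[
D_n^2 \; \leq \; 2\sum_{i=1}^n D_i|X_i| \; \leq \; n^{5/3}\, W,
\qquad \mbox{where} \quad
W \doteq 2\sum_{i=1}^\infty \frac{D_i|X_i|}{i^{5/3}}.
\]
The Cauchy-Schwarz inequality and Expression (\ref{equation:MeanSquare})
give $\ex{D_i|X_i|} \leq \sigma^2\sqrt{i}$, so by monotone convergence
\[
\ex{W} \; \leq \; 2\sigma^2 \sum_{i=1}^\infty i^{-7/6}
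       \; \leq \; 14\sigma^2.
\]
Since $(D_n/n)^2 \leq W/n^{1/3}$, Markov's inequality yields
\[
\pr{\exists n \geq N : D_n \geq n\epsilon}
\; \leq \; \pr{W \geq \epsilon^2 N^{1/3}}
\; \leq \; \frac{14\sigma^2}{\epsilon^2 N^{1/3}}.
\]
The last bound does not depend on $P$ and is less than $2\epsilon$ for
large $N$, which proves Expression (\ref{equation:Finitary}). Also $W$ is
finite $P$-almost surely, so $D_n/n \rightarrow 0$ almost surely under
every $P \in K$. As $S_n/n-\overline{\mu}_n \leq D_n/n$ and
$S_n/n-\underline{\mu}_n \geq -D_n/n$, Expression
(\ref{equation:AlmostSure}) follows.
$\Box$

\section{Discussion}

The shortest alternative proof we know combines published arguments in two
stages. The first stage, as in \cite{Cozman,Hu}, introduces the
conditional expectations $\ex{X_i|X_{1:i-1}}$, shows that they lie almost
surely in $[l_i,u_i]$, and checks that the differences
$X_i-\ex{X_i|X_{1:i-1}}$ are orthogonal with bounded second moments. The
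second stage proves a strong law for these differences, uniformly over
$K$. For this one uses either a martingale maximal inequality
\cite{Chow,Hajek}, or Rajchman's method \cite[Thm.~5.1.2]{Chung}, which
treats the subsequence of squares and the gaps between squares separately.

Here Expression (\ref{equation:Step}) replaces the first stage and
Expression (\ref{equation:Telescope}) replaces the second. Both are
inequalities between real numbers. The only outside facts used are the
Markov and Cauchy-Schwarz inequalities and the convergence theorems for
integrals. The proof also shows that the strong laws need nothing from
irrelevance beyond the estimate that already gives the weak law.

The theorem asserts only that a suitable $N$ exists, and the value that
comes from $W$ is larger than the value $N>(\sigma^2+\delta^2)/\epsilon^3$
found in Cozman's proof. If a good value is wanted, Expression
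(\ref{equation:Step}) supplies one: the Appendix shows that
$N>\sigma^2/\epsilon^3$ suffices.

Cozman \cite[Sec.~5]{Cozman} asks whether such laws survive without
disintegrability, especially for unbounded variables. For
Theorem~\ref{theorem:Main}, the Appendix shows that the finitary
statements do, whereas the almost sure statements can fail for finitely
additive probabilities.

\appendix

\section{An inequality without disintegrability}

We now drop countable additivity. Each $E_P$ is only required to be a
real-valued monotone linear functional, with $\ex{1}=1$, on the variables
$f(X_{1:n})$ for which $f$ is Borel and of at most quadratic growth. We
set $\pr{A} \doteq \ex{A}$. No form of disintegrability is assumed.

Under weak irrelevance and the moment conditions, Expression
(\ref{equation:Test}) still holds for {\em bounded} $G \geq 0$. The
argument for events and simple functions is unchanged, because $\pr{A}=0$
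implies $\ex{AX_i}^2 \leq \pr{A}\ex{X_i^2}=0$. A bounded $G \geq 0$ is
uniformly within $1/k$ of a nonnegative simple function of $X_{1:i-1}$,
and this replacement changes $\ex{G}$ by at most $1/k$ and $\ex{GX_i}$ by
at most $\ex{|X_i|}/k$.

The next result combines Expression (\ref{equation:Step}) with the
classical first-passage argument of H\'ajek and R\'enyi \cite{Hajek} and
Chow \cite{Chow}. Related maximal inequalities for sublinear expectations,
under independence or negative dependence, are due to Zhang \cite{Zhang}.

\begin{Theorem}
\label{theorem:Finite}
In this finitely additive setting, assume weak irrelevance and the moment
conditions. If $0 < t_1 \leq \dots \leq t_m$, then
\[
\upr{\exists n \in [1,m] : D_n \geq t_n}
\leq \sigma^2 \sum_{n=1}^m \frac{1}{t_n^2}.
\]
Consequently Expression (\ref{equation:WeakLaw}) holds, and Expression
(\ref{equation:Finitary}) holds for every integer $N>\sigma^2/\epsilon^3$.
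\end{Theorem}
{\em Proof.}
Fix $P$, center as in Expression (\ref{equation:Centered}), and put
$t_0 \doteq t_1$. Let $\tau$ be the first $n \leq m$ with $D_n \geq t_n$,
or $m$ if there is none. For $n \leq m$, the event
$A_n \doteq \{\tau \geq n\}$ is determined by $X_{1:n-1}$, and on it
$G_n, H_n \leq D_{n-1} < t_{n-1}$. Multiply Expression
(\ref{equation:Step}) by $A_n$, and apply Expression (\ref{equation:Test})
to the bounded functions $A_nG_n$ and $A_nH_n$. This gives
$\ex{A_n(D_n^2-D_{n-1}^2)} \leq \sigma^2$. The indicator of
$\{\exists n \in [1,m] : D_n \geq t_n\}$ is at most
\[
\frac{D_\tau^2}{t_\tau^2}
= \sum_{n=1}^m A_n
  \left( \frac{D_n^2}{t_n^2} - \frac{D_{n-1}^2}{t_{n-1}^2} \right)
\leq \sum_{n=1}^m \frac{A_n (D_n^2-D_{n-1}^2)}{t_n^2},
\]
and taking expectations proves the inequality.

Now choose $t_n = \epsilon \max(n,N)$. For $m=N$ the bound is
$\sigma^2/(\epsilon^2N)$, which gives Expression (\ref{equation:WeakLaw})
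at $n=N$. For $m=N+N'$ the bound is at most $2\sigma^2/(\epsilon^2N)$,
since $\sum_{n>N} n^{-2} \leq 1/N$. This is less than $2\epsilon$ when
$N>\sigma^2/\epsilon^3$.
$\Box$

A standard ultrafilter construction shows that Expression
(\ref{equation:AlmostSure}) cannot be added to
Theorem~\ref{theorem:Finite}.

\begin{Example}
Let $X_1,X_2,\dots$ be the coordinates on $\{-1,1\}^{\mathbb{N}}$. Under
$P_k$, let the first $k$ coordinates be independent fair signs and let all
the others equal $1$. For bounded Borel $Z$, define $\ex{Z}$ as the limit
of $E_{P_k}[Z]$ along a fixed free ultrafilter, and take $K=\{P\}$. Any
finitely many coordinates are independent fair signs under $P$, so weak
irrelevance and the moment conditions hold with $l_i=u_i=0$ and
$\sigma=1$. Yet the event $\{S_n/n \rightarrow 1\}$ has probability one
under every $P_k$, and hence under $P$.
\end{Example}

\end{document}
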